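# The Price of Future Actions: Sharp Limits on Robust Safety via Entropy Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Massiani, von Rohr, Haverbeck and Trimpe observed that, under state constraints, the mode of an entropy-regularized policy withstands action noise. They asked for which noise this can be guaranteed, and what other regularizers could offer. We answer both questions in their model of finite deterministic systems with $m$ actions and discount $\gamma$.

The soft value certifies the safety of the mode, uniformly in $\gamma$, exactly when no unintended action has probability above $1/m$. Yet under any nondegenerate noise, for $\gamma$ near one, raising the temperature can raise the failure probability from nearly zero to nearly one.

For uniform noise of level $\varepsilon$ and zero reward, we compare the discounted risk of the mode with the smallest achievable risk $R^\star$. Entropy guarantees $O((R^\star)^\theta)$, for an explicit $\theta$ of order $1-\gamma$. If $\varepsilon\le0.3$, or if $\gamma$ is near one, this exponent is exact, and no symmetric strictly concave regularizer improves it. Over all continuous concave regularizers, the best guarantee is exactly $\big(1+\frac{\gamma\varepsilon(m-1)}{(1-\gamma)m}\big)R^\star$. A piecewise linear regularizer attains it.

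## 1 Introduction

A controller that is safe on its model can fail when its actions are executed imperfectly. Massiani et al. [1] propose a simple remedy in reinforcement learning (RL): combine state constraints with entropy regularization, and deploy the mode of the resulting policy. Constraints remove actions and therefore entropy, so the policy learns to stay away from them. In their experiments, higher temperatures give modes that tolerate more noise.

Their theorems concern cumulative entropy and failure penalties, and the link to action noise is empirical. They leave open which noise models the mode is robust to, and whether other regularizers have rigorous guarantees. We determine what can be proved in the worst case over systems.

Robustness can mean two things here. An *absolute* guarantee says that the mode rarely fails when the soft value is close to its ceiling. A *relative* guarantee says that the mode rarely fails whenever some controller rarely fails. Entropy gives a strong guarantee of the first kind and a weak one of the second. The reason is that it judges a region by how a uniformly random agent would fare there. It can therefore prefer a small unavoidable hazard to a larger one that steering would almost eliminate.

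**Contributions.** All results concern finite deterministic systems.

1. We characterize the noise models under which entropy gives an absolute guarantee, and find the optimal constant (Theorem 1).
2. We show that, under every nondegenerate noise model and for $\gamma$ near one, raising the temperature can destroy robustness (Theorem 2).
3. For uniform noise, we prove a relative guarantee with an explicit exponent. The exponent is optimal among symmetric strictly concave regularizers when the noise level is at most $0.3$ or $\gamma$ is near one (Theorem 3).
4. For uniform noise and zero reward, we find the exact best ratio to the optimal risk over all continuous concave regularizers. A finite ratio forces the regularizer to be flat on a set determined by the noise (Theorem 4).

Section 2 discusses earlier work, and Sections 3 and 4 set up the problem. Section 5 states the results and Section 6 evaluates their constants. The appendices contain the constructions and all proofs.

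## 2 Related work

**Viability and safety in RL.** The closest work is [1]. It proves that cumulative entropy, called $S$-robustness there, is nondecreasing in the temperature. It also proves that large failure penalties approximate the constrained policy. It gives no bound on failure under noise.

**Regularization and robustness.** Geist et al. [2] develop regularized Markov decision processes with strongly concave bonuses. Policy regularization is known to protect the *return* of the stochastic policy against certain changes of reward or dynamics [3–6]. We study constraint violations of the deployed mode.

**Limits of entropy regularization.** Zhang et al. [7] make entropy-regularized policies arbitrarily suboptimal in return by adding states with designed rewards and action intervals. Ashlag et al. [8] show that no nonzero regularizer depending only on the policy and the nominal kernel exactly represents a kernel-robust return. They also show that entropy can arbitrarily degrade conditional value at risk. These results leave open how well a regularizer can *approximate* optimal safety under noise, for which we give matching bounds.

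**Origins of the techniques.** The supermartingale in Theorem 1 follows the method of Dubins and Savage for subfair gambling [9], and our threshold corresponds to a fair roulette wheel. Theorem 3 uses the standard Hölder–Rényi change of measure (see [10]) and exponential tilting. Acting greedily on the values of the random policy is studied in [11]. The regularizer in Theorem 4 implements a truncated form of the $\varepsilon$-greedy backup used in Expected Sarsa [12] and robust temporal-difference learning [13].

## 3 Preliminaries

### 3.1 Viability

A *system* consists of a finite state set, an action set $\mathcal A$ with $m\ge2$ elements, deterministic dynamics, a reward $r$, and a set of absorbing failure states. We write $xb$ for the successor of state $x$ under action $b$.

The *viability kernel* $\mathcal X_V$ is the set of states from which failure can be avoided forever. An action $b$ at $x\in\mathcal X_V$ is *viable* if $xb\in\mathcal X_V$, and *critical* otherwise. A policy is *safe* if it uses only viable actions. We write $u$ for the uniform law on $\mathcal A$, $e_a$ for the point mass at $a$, and $\operatorname{osc}r=\max r-\min r$.

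### 3.2 Regularized RL

A *regularizer* is a continuous concave function $\Omega$ on the simplex $\Delta(\mathcal A)$. Put $\omega=\max\Omega-\Omega$, and call $K=\{\omega=0\}$ the *plateau* of $\Omega$. For $\gamma\in(0,1)$ and temperature $\alpha>0$, the noise-free training problem is

$$V(x)=\max_{\pi\text{ safe}}\ \mathbb E\sum_{t\ge0}\gamma^t\big[r(X_t,A_t)+\alpha\,\Omega(\pi(\cdot\mid X_t))\big].$$

We work with the *deficit*

$$D(x)=\frac1\alpha\Big(\frac{\max r+\alpha\max\Omega}{1-\gamma}-V(x)\Big)\ge0 .$$

It is the least expected discounted sum of the costs $\omega+(\max r-r)/\alpha$ over safe policies. Let $d(x,b)=(\max r-r(x,b))/\alpha+\gamma D(xb)$ for viable $b$, and $d(x,b)=\infty$ otherwise. With $0\cdot\infty=0$, the Bellman equation is

$$D(x)=\Phi(d(x,\cdot)),\qquad \Phi(d)=\min_{\mu\in\Delta(\mathcal A)}\{\langle\mu,d\rangle+\omega(\mu)\}.\tag{1}$$

The map $\Phi$ is nondecreasing, and $\Phi(c,\dots,c)=c$. For the entropy,

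$$e^{-\Phi(d)}=\frac1m\sum_b e^{-d_b}.\tag{2}$$

If $D_0$ is the deficit for zero reward, then

$$D_0\le D\le D_0+\frac{\operatorname{osc}r}{\alpha(1-\gamma)}.\tag{3}$$

Zero reward is thus the limit of infinite temperature. For the entropy, $D_0$ equals $\ln m/(1-\gamma)$ minus the largest achievable $S$-robustness.

A policy is *greedy* if it is supported on $\arg\min d(x,\cdot)$ at each $x\in\mathcal X_V$. The *mode* $\hat\pi$ is uniform on this set. For the entropy this is the mode of [1], and we keep the name for other regularizers.

### 3.3 Action noise

A *noise model* $N$ executes a commanded action $a$ as $b$ with probability $N_a(b)$, independently at each step. Put $w=\max_{b\ne a}N_a(b)$.

*Uniform noise* of level $\varepsilon\in(0,1)$ is $N_a=(1-\varepsilon)e_a+\varepsilon u$. For this model we write

$$q=\varepsilon/m,\qquad p=1-(m-1)q,\qquad K_\varepsilon=\{\mu:\min_b\mu(b)\ge q\}=\operatorname{conv}\{N_a:a\in\mathcal A\}.$$

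Let $\tau$ be the first time the noisy trajectory leaves $\mathcal X_V$. The *failure probability* is $\mathbb P[\tau<\infty]$, and the *risk* is

$$R(x,\pi)=\mathbb E[\gamma^\tau].$$

The risk is the probability of losing viability during an episode of geometric length. Its minimum $R^\star$ over all controllers equals $1$ outside $\mathcal X_V$, and on $\mathcal X_V$ it satisfies

$$R^\star(x)=\gamma\min_a\sum_bN_a(b)R^\star(xb).\tag{4}$$

## 4 Problem formulation

As in [1], the agent trains without noise and deploys its mode with noise. We seek guarantees that hold for every system, whatever its number of states.

**Question 1.** Under which noise models does a small deficit imply a small risk for the entropy-regularized mode?

**Question 2.** Does a high temperature bring this risk close to $R^\star$?

**Question 3.** How close to $R^\star$ can any regularizer guarantee to come?

## 5 Theoretical results

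### 5.1 The noise that entropy certifies

**Theorem 1.** *Let $\Omega$ be the entropy, and let $N$ be a noise model with $w>0$.*

*(a) Suppose $w\le1/m$, and put $\beta=\ln(1-w)/\ln(1-1/m)$. For every system, $\gamma$, $\alpha$, greedy policy $\pi$ and $x\in\mathcal X_V$,*

$$R(x,\pi)\le\gamma\big(1-e^{-\beta D(x)}\big)\le\gamma\,mw\,D(x).$$

*For every $\gamma$, the first inequality fails on some system if $\beta$ is decreased.*

*(b) Suppose $w>1/m$. For every $\gamma$, the ratio $R(x,\hat\pi)/D(x)$ is unbounded over systems. For every $\eta>0$, there are a discount, a system and a state with $D(x)\le\eta$ and $R(x,\hat\pi)\ge1-\eta$.*

Part (a) turns the soft value into a safety certificate. It covers uniform noise of every level, for which $mw=\varepsilon$.

### 5.2 Behavior for increasing temperatures

Call $N$ *nondegenerate* if $w>0$ and $N_a(a)>N_{a'}(a)$ for some $a,a'$. This asks only that there is some noise, and that commanding some action makes it more likely.

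**Theorem 2.** *Let $\Omega$ be the entropy, $N$ nondegenerate and $\eta\in(0,1)$. There are a system with rewards in $\{-1,0\}$, an initial state, and $\gamma_0<1$ with the following property. For every $\gamma\in(\gamma_0,1)$, the failure probability of the mode is at most $\eta$ for all sufficiently small $\alpha$, and at least $1-\eta$ for all sufficiently large $\alpha$.*

So the monotonicity of $S$-robustness [1, Corollary 1] does not transfer to the failure probability under any nondegenerate noise. At a fixed discount and under uniform noise, a weak relative guarantee on the risk remains.

To state it, define

$$\psi(s)=\ln\sum_bu(b)^sN_a(b)^{1-s}=\ln\frac{p^{1-s}+(m-1)q^{1-s}}{m^s}.$$

This function is convex, with $\psi(1)=0$ and $\psi'(1)=\mathrm{KL}(u\|N_a)>0$. Let $s>1$ be the unique solution of $\psi(s)=\ln(1/\gamma)$, and set

$$\theta=1-\frac1s,\qquad\text{so that}\qquad\theta\sim\frac{1-\gamma}{\mathrm{KL}(u\|N_a)}\quad\text{as }\gamma\to1.\tag{5}$$

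**Theorem 3.** *Fix $m$, $\gamma$ and uniform noise of level $\varepsilon$.*

*(a) For the entropy, every greedy policy $\pi$ of every system satisfies, on $\mathcal X_V$,*

$$R(x,\pi)\le\frac{\varepsilon}{1-\gamma}\Big(2\ln m\cdot R^\star(x)^\theta+\frac{\operatorname{osc}r}\alpha\Big).$$

*(b) Suppose that*

$$(1-\varepsilon)\ln(p/q)\ge(1/\theta-1)\ln(1/\gamma).\tag{6}$$

*Let $\Omega$ be any regularizer with plateau $\{u\}$. For every $\theta'>\theta$, the ratio $R(x,\hat\pi)/R^\star(x)^{\theta'}$ is unbounded over systems with zero reward.*

*Condition (6) holds for all $\gamma$ if $\varepsilon\le0.3$. For any $\varepsilon$, it holds when $\gamma$ is close enough to one.*

Part (b) covers every permutation-invariant strictly concave regularizer, including the Shannon and Tsallis entropies.

*Sketch of proof.* Small deficits behave like the risk of uniformly random play, and Hölder's inequality bounds that risk by $(R^\star)^\theta$. This gives (a). For (b), we build *decoys*, regions in which Hölder's inequality is nearly tight. They look dangerous to the regularizer but are very safe when steered. Offering a single choice between a decoy and a hazard is not enough, since noise would also send the optimal controller into the hazard. We therefore implement the choice as a sequence of statistical tests on the executed actions, with a separately calibrated decoy after each test. ∎

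**Remark (penalties).** By [1, Theorem 2], the penalized entropy-regularized policy converges on $\mathcal X_V$ to the constrained one as the penalty grows. Its mode is therefore greedy in our sense for all large penalties, and Theorems 1(a) and 3(a) apply to it.

### 5.3 The best regularizer

Fix $m$, $\gamma$ and uniform noise of level $\varepsilon$. The regularizer may depend on these parameters, but not on the system. Its *risk ratio* is

$$C(\Omega)=\sup\frac{R(x,\hat\pi)}{R^\star(x)},$$

where the supremum is over systems with zero reward and states $x\in\mathcal X_V$ with $R^\star(x)>0$. Put

$$\Lambda=\frac{1-\gamma p}{1-\gamma}=1+\frac{\gamma\varepsilon(m-1)}{(1-\gamma)m}.$$

**Theorem 4.** *For all $m\ge2$ and $\gamma,\varepsilon\in(0,1)$, the following hold.*

*(a) If the plateau of $\Omega$ is not $K_\varepsilon$, then $C(\Omega)=\infty$.*

*(b) Every regularizer has $C(\Omega)\ge\Lambda$.*

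*(c) The regularizer $\Omega_\varepsilon(\mu)=\sum_b\min\{\mu(b),\varepsilon/m\}$ has $C(\Omega_\varepsilon)=\Lambda$. For arbitrary rewards, its greedy policies satisfy*

$$R(x,\pi)\le\Lambda R^\star(x)+\frac{\gamma\operatorname{osc}r}{\alpha(1-\gamma)}.$$

By (a), no strictly concave regularizer has a finite risk ratio. Moreover, no regularizer has a finite ratio at two different noise levels.

**Conclusion on the questions.** Entropy certifies safety, uniformly in the discount, precisely when $w\le1/m$. A high temperature can increase the risk, and under (6) it guarantees only the power $\theta$ of the optimal risk. A constant-factor guarantee requires a regularizer tuned to the noise level, and the best factor is $\Lambda$.

## 6 Numerical illustration

The table evaluates our formulas for $m=4$, as in the cliff environment of [1], and for the two discounts used in that paper.

| $\gamma$ | $\varepsilon$ | Exponent $\theta$ for the entropy | Ratio $\Lambda$ for $\Omega_\varepsilon$ |
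|---|---|---|---|
| 0.95 | 0.1 | 0.034 | 2.425 |
| 0.95 | 0.01 | 0.016 | 1.1425 |
| 0.99 | 0.1 | 0.0071 | 8.425 |
| 0.99 | 0.01 | 0.0032 | 1.7425 |

In the first row, as $R^\star\to0$, the entropy-regularized mode may achieve only about $3.4\%$ of the optimal value of $\ln(1/R)$. With zero reward, the mode for $\Omega_\varepsilon$ is always within a factor $2.425$ of the optimal risk. These are worst cases over systems, so they do not contradict the experiments of [1].

## 7 Conclusion

Preserving future viable actions gives a safety certificate, with a sharp threshold on the noise. It does not give a nearly optimal risk, and no other strictly concave regularizer repairs this. A regularizer with a finite risk ratio must charge nothing for exactly those action distributions that the noisy controller can realize.

We have not determined the exact exponent when (6) fails, which requires $\varepsilon>0.3$. Continuous systems, and Theorems 3 and 4 for nonuniform noise, are also outside our results.

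## Appendix A. Constructions

Each system $Y$ below has a distinguished initial state, at which $D(Y)$, $R(Y,\pi)$ and $R^\star(Y)$ are evaluated. Rewards are zero unless specified. We write $\#a$ for the number of letters $a$ in a word, and $\mu^n$ for a product law.

- The *haven* $O$ is a nonfailure state at which all actions loop. Its deficit and risk are zero.
- A *corridor* of length $L$ before $Y$ leads to $Y$ in $L$ steps, whatever the actions. It multiplies the deficit and all risks by $\gamma^L$.
- A *ledge* is a state with one viable action $a$. All other actions lead directly to failure.
- A *trap* is a ledge whose viable action loops.
- For $E\subseteq\mathcal A^n$, the *gate* $\Gamma(E;Y,Z)$ records the first $n$ executed actions. It then enters $Y$ if the recorded word lies in $E$, and $Z$ otherwise. Its internal states are the words of length less than $n$, and all actions there are viable.

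Under uniform noise, a ledge leading to $O$ and a trap have, respectively,

$$(D,R^\star)=\big(\omega(e_a),\ \gamma(1-p)\big),\qquad(D,R^\star)=\Big(\frac{\omega(e_a)}{1-\gamma},\ \frac{\gamma(1-p)}{1-\gamma p}\Big).\tag{7}$$

Call $K$ *interior* if all its elements have full support. In that case $\omega(e_a)>0$, so a trap behind a long corridor has an arbitrarily small positive deficit. Under uniform noise, $D(Y)>0$ implies $R^\star(Y)>0$, because some critical action must be reachable.

**Lemma 1 (small deficits).** *Suppose $K$ is interior, and let $\eta\in(0,1)$. There is $\delta_0>0$ such that, on $[0,\delta_0]^{\mathcal A}$, the map $\Phi$ is strictly increasing in each coordinate and*

$$(1-\eta)\min_{\mu\in K}\langle\mu,d\rangle\le\Phi(d)\le\min_{\mu\in K}\langle\mu,d\rangle.$$

*Proof.* The upper bound is immediate from (1). By compactness, if $\delta_0$ is small, every $\nu$ with $\omega(\nu)\le\delta_0$ satisfies $\nu\ge(1-\eta)\mu$ coordinatewise for some $\mu\in K$. A minimizer $\nu$ in (1) has $\omega(\nu)\le\Phi(d)\le\delta_0$. This gives the lower bound and shows that $\nu$ has full support. Hence $d'\le d$ and $d'\ne d$ imply $\Phi(d')\le\langle\nu,d'\rangle+\omega(\nu)<\Phi(d)$. ∎

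Say that $E$ *favors* $a$ if it is closed under replacing any letter by $a$.

**Lemma 2 (greedy policies in a gate).** *Suppose that $D(Y)<D(Z)$, that $\Phi$ is strictly increasing in each coordinate on $[0,D(Z)]^{\mathcal A}$, and that $E\subseteq\mathcal A^n$ favors $a$. Suppose also that either the noise is uniform, or membership in $E$ depends only on $\#a$. Then every greedy policy of $\Gamma(E;Y,Z)$ enters $Y$ with probability $N_a^n(E)$.*

*Proof.* For a word $x$, put $E_x=\{\sigma:x\sigma\in E\}$. Let $x,x'$ have equal length and satisfy $E_x\supseteq E_{x'}$. Backward induction in (1) gives $D(x)\le D(x')$, with equality only if $E_x=E_{x'}$. Since $E_{xa}\supseteq E_{xb}$ for all $b$, an action $b$ is greedy at $x$ only if $E_{xb}=E_{xa}$.

Let $P(x)=N_a^{n-|x|}(E_x)$, so that $P(x)=\sum_{b'}N_a(b')P(xb')$. We claim that this identity also holds with $N_b$ in place of $N_a$, for any greedy $b\ne a$. Under uniform noise, it follows from $N_b-N_a=(1-\varepsilon)(e_b-e_a)$ and $P(xb)=P(xa)$. In the other case, the sets $E_{xb'}$ with $b'\ne a$ all equal $E_{xb}=E_{xa}$, so $P(xb')$ does not depend on $b'$.

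Thus $P$ is a martingale under every greedy policy. Its terminal value is the indicator of $E$. ∎

## Appendix B. Proofs

We use the following *comparison principle*. If $M$ is substochastic, $F\le g+\gamma MF$ and $W\ge g+\gamma MW$, then $F\le W$. It follows by iterating $F-W\le\gamma M(F-W)$.

### B.1 Proof of Theorem 1

**(a)** We have $0<\beta\le mw\le1$, since $(1-1/m)^{mw}\le1-w$. This gives the second inequality. For the first, we show that every $y\in[0,1]^{\mathcal A}$ with largest coordinate $y_a>0$ satisfies

$$\sum_bN_a(b)\,y_b^\beta\ge\Big(\frac1m\sum_by_b\Big)^\beta.\tag{8}$$

By homogeneity, take $y_a=1$, and put $v_b=y_b^\beta$. The left side is at least $1-w\sum_{b\ne a}(1-v_b)$, which is affine in $v$. The right side is $(\frac1m\sum_bv_b^{1/\beta})^\beta$, which is convex in $v$. It suffices to compare these at the vertices of the cube, that is, to show

$$1-kw\ge(1-k/m)^\beta\qquad(k=0,\dots,m-1).$$

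The function $k\mapsto(1-k/m)^\beta+kw-1$ is concave and vanishes at $0$ and $1$. It is therefore nonpositive for $k\ge1$, which proves (8).

Let $g(t)=1-e^{-\beta t}$. Put $W=\gamma g(D)$ on $\mathcal X_V$ and $W=1$ elsewhere. Concavity gives $\gamma g(t)\le g(\gamma t)$, so $W(xb)\le g(d(x,b))$ for viable $b$. For critical $b$, both sides equal $1$. If $a$ is greedy at $x$, apply (8) with $y_b=e^{-d(x,b)}$ and use (2):

$$\gamma\sum_bN_a(b)W(xb)\le\gamma\sum_bN_a(b)\,g(d(x,b))\le\gamma g(D(x))=W(x).$$

The comparison principle gives $R(\cdot,\pi)\le W$.

For sharpness, choose $b\ne a$ with $N_a(b)=w$. Take a state at which $b$ fails and all other actions lead to $O$. At that state, give reward $-\zeta<0$ to every action other than $a$. The mode commands $a$ and has risk $\gamma w$. As $\zeta\to0$, we have $D\to\ln\frac m{m-1}$, so the bound tends to $\gamma w$. Any smaller $\beta$ violates it.

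**(b)** Choose $b\ne a$ with $N_a(b)=w>1/m$. Let $E=\{\#b\ge n(w+1/m)/2\}\subseteq\mathcal A^n$. By Hoeffding's inequality, there is $c>0$ independent of $n$ with

$$u^n(E)\le e^{-cn},\qquad N_a^n(E)\ge1-e^{-cn}.$$

Let $T$ be a trap with viable action $a$, and let $G=\Gamma(E;T,O)$. Inside the gate, give reward $-\zeta<0$ to actions other than $a$.

By backward induction, the deficit is nondecreasing in $E_x$ among words $x$ of equal length. Since $E_{xa}\subseteq E_{xb'}$ for all $b'$, the reward makes $a$ the only greedy action. Hence

$$R(G,\hat\pi)\ge\gamma^n(1-e^{-cn})\frac{\gamma w}{1-\gamma+\gamma w}.$$

Uniform play in the gate bounds the deficit. For $\zeta$ small enough,

$$D(G)\le\gamma^ne^{-cn}\frac{\ln m}{1-\gamma}+\frac{n\zeta}\alpha\le2\gamma^ne^{-cn}\frac{\ln m}{1-\gamma}.$$

Letting $n\to\infty$ proves the first claim. Taking $n=\lceil(1-\gamma)^{-1/2}\rceil$ and $\gamma\to1$ proves the second. ∎

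### B.2 Proof of Theorem 2

**The dynamics.** Choose $a_0$ with $N_{a_0}(a_0)<1$. Let $L_k$ consist of $k$ consecutive ledges with viable action $a_0$, ending in $O$. Fix $k$ with $N_{a_0}(a_0)^k\le\eta/2$. Every safe policy fails in $L_k$ with probability at least $1-\eta/2$.

The laws $N_a$ are not all equal, so $N_{a_1}\ne u$ for some $a_1$. By the law of large numbers, there are $n$ and $E'\subseteq\mathcal A^n$ with

$$N_{a_1}^n(E')\ge1-\eta/2,\qquad u^n(E')<m^{-k}-m^{-k-1}.$$

Let $Z=\Gamma(E';O,L_{k+1})$. By (2), as $\gamma\to1$,

$$e^{-D_0(L_k)}\to m^{-k},\qquad e^{-D_0(Z)}\to u^n(E')+(1-u^n(E'))m^{-k-1}<m^{-k}.$$

So $D_0(L_k)<D_0(Z)$ for all $\gamma$ above some $\gamma_0<1$.

Take $a,a'$ with $N_a(a)>N_{a'}(a)$, and let $E=\{\#a\ge h(N_a(a)+N_{a'}(a))/2\}\subseteq\mathcal A^h$. Fix $h$ so large that $N_a^h(E)\ge1-\eta/2$ and $N_{a'}^h(E)\le\eta/2$. Our system is $\Gamma(E;L_k,Z)$. For the entropy, $\Phi$ is strictly increasing on $\mathbb R^{\mathcal A}$. By Lemma 2, every policy that is greedy for zero reward fails with probability at least $(1-\eta/2)^2\ge1-\eta$.

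**The reward.** Let $\pi_0$ command $a'$ in the outer gate, $a_1$ in the gate of $Z$, and $a_0$ elsewhere. This policy is safe and fails under noise with probability at most $\eta$. Give reward $0$ to its actions and $-1$ to all others.

Following $\pi_0$ shows that $D\le\ln m/(1-\gamma)$ for every $\alpha$. Any other action has $d\ge1/\alpha$, so the mode is $\pi_0$ for small $\alpha$. By (3), $d$ converges to its zero-reward counterpart as $\alpha\to\infty$. Since the system is finite, the mode is greedy for zero reward for all large $\alpha$. ∎

### B.3 Proof of Theorem 3

**(a)** Let $U$ be the risk when all executed actions are uniformly distributed. For $v\ge0$, Hölder's inequality and $e^{\psi(s)}=1/\gamma$ give

$$\sum_bu(b)v_b^\theta\le\langle N_a,v\rangle^\theta\Big(\sum_bu(b)^sN_a(b)^{1-s}\Big)^{1-\theta}=\gamma^{\theta-1}\langle N_a,v\rangle^\theta.$$

Take $v_b=R^\star(xb)$, with $a$ optimal in (4). Then $\frac\gamma m\sum_bR^\star(xb)^\theta\le R^\star(x)^\theta$, so $U\le(R^\star)^\theta$ by comparison.

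Let $F\ge D_0$ be the zero-reward cost of playing uniformly over the viable actions. Then $F\le B:=\ln m/(1-\gamma)$. Suppose a fraction $j\le1-1/m$ of the actions at $x$ is critical. By convexity, the immediate cost $-\ln(1-j)$ is at most $2j\ln m$. Therefore

$$F(x)\le j(2\ln m+\gamma B)+\frac\gamma m\sum_{b\text{ viable}}F(xb),\qquad U(x)=\gamma j+\frac\gamma m\sum_{b\text{ viable}}U(xb).$$

Since $2\ln m+\gamma B\le2B$, comparison gives $D_0\le(2B/\gamma)U\le(2B/\gamma)(R^\star)^\theta$. Theorem 1(a) gives $R(x,\pi)\le\gamma\varepsilon D(x)$, and (3) completes the proof.

**Condition (6).** Its left side is $I:=\mathrm{KL}(N_a\|N_{a'})$ for $a\ne a'$. Its right side is $\psi(s)/(s-1)$, which is at most $\ln(1/\varepsilon)$ because $u/N_a\le1/\varepsilon$. Since $p/q\ge(2-\varepsilon)/\varepsilon$, for $\varepsilon\le0.3$ we have

$$I-\ln(1/\varepsilon)\ge(1-\varepsilon)\ln(2-\varepsilon)-\varepsilon\ln(1/\varepsilon)\ge0.7\ln1.7-1/e>0.$$

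For any $\varepsilon$, the right side of (6) tends to $\mathrm{KL}(u\|N_a)$ as $\gamma\to1$. As $u$ is the average of the laws $N_b$, convexity bounds this limit by $(1-1/m)I<I$.

**(b)** Fix $\theta_1\in(\theta,\theta')$.

*Step 1: decoys.* We show that there are $C_1,\delta_1>0$ such that every $\delta\in(0,\delta_1]$ admits a system $Z$ with

$$\delta<D(Z)\le\delta/\gamma,\qquad R^\star(Z)\le C_1\delta^{1/\theta_1}.\tag{9}$$

Fix an action $a$. By the choice of $s$, the formula $Q(b)=\gamma u(b)^sN_a(b)^{1-s}$ defines a probability law. Let $\ell(\sigma)=\ln(u^n(\sigma)/N_a^n(\sigma))$. Under $Q^n$, this is a sum of $n$ independent bounded terms with mean $\kappa=\psi'(s)>0$. So $E_n=\{|\ell-n\kappa|\le n^{2/3}\}$ has $Q^n(E_n)\to1$.

The identities $\gamma^nN_a^n=Q^ne^{-s\ell}$ and $\gamma^nu^n=Q^ne^{-\theta s\ell}$ now give

$$\gamma^nN_a^n(E_n)=e^{-s\kappa n+o(n)},\qquad\gamma^nu^n(E_n)=e^{-\theta s\kappa n+o(n)}.$$

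Choose $\eta\in(0,1)$ and $c$ with $\theta s\kappa-\ln(1-\eta)<c<\theta_1s\kappa$. Take $\delta_0$ from Lemma 1, and let $T$ be a trap behind a corridor with $0<D(T)\le\delta_0$. Put $G_n=\Gamma(E_n;T,O)$. Apply Lemma 1 at each level of the gate to bound the deficit, and command $a$ throughout to bound the risk. For all large $n$,

$$D(G_n)\ge(1-\eta)^n\gamma^nu^n(E_n)D(T)>e^{-cn},\qquad R^\star(G_n)\le\gamma^nN_a^n(E_n)\le e^{-cn/\theta_1}.$$

Given small $\delta$, take $n=\lfloor\ln(1/\delta)/c\rfloor$. Then $D(G_n)>\delta$ and $R^\star(G_n)\le e^{c/\theta_1}\delta^{1/\theta_1}$. A corridor of suitable length, possibly zero, brings the deficit into $(\delta,\delta/\gamma]$ without raising the risk. This proves (9).

*Step 2: the test.* Fix $a'\ne a$, and let

$$E=\{\#a-\#a'\ge(1-\varepsilon)h-h^{2/3}\}\subseteq\mathcal A^h.$$

This set favors $a$, and $N_a^h(E)\to1$ by Chebyshev's inequality. Since $N_{a'}^h=N_a^h\cdot(q/p)^{\#a-\#a'}$, we also have $N_{a'}^h(E)\le e^{-hI+o(h)}$. By (6), it follows that $\gamma^hN_{a'}^h(E)\le\gamma^{h/\theta}e^{o(h)}$.

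Put $\rho=\gamma^{(h-1)/\theta_1}$. Since $\theta<\theta_1<\theta'$, we can fix $h\ge2$ so large that

$$N_a^h(E)\ge\tfrac12,\qquad\gamma^hN_{a'}^h(E)\le\rho/2,\qquad\rho^{\theta'}<\gamma^h/2.\tag{10}$$

*Step 3: repeating the test.* Let $Y_0$ be a trap behind a corridor, with $0<D(Y_0)\le\min\{1,\delta_1,\gamma\delta_0\}$. Given $Y_j$, take $Z_j$ from (9) with $\delta=D(Y_j)$, and set

$$Y_{j+1}=\Gamma(E;Y_j,Z_j).$$

Monotonicity of $\Phi$ gives $\gamma^hD(Y_j)\le D(Y_{j+1})\le\gamma^{h-1}D(Y_j)$. The recursion is therefore well defined, with $D(Z_j)\le\delta_0$ and $R^\star(Z_j)\le C_1\rho^j$.

By Lemma 2 and (10),

$$R(Y_{j+1},\hat\pi)\ge\tfrac12\gamma^hR(Y_j,\hat\pi).$$

Commanding $a'$ in the gate and acting optimally afterwards gives

$$R^\star(Y_{j+1})\le\tfrac12\rho\,R^\star(Y_j)+C_1\rho^j.$$

Hence $R^\star(Y_j)=O(\rho^j)$, while $R(Y_j,\hat\pi)\ge(\gamma^h/2)^jR(Y_0,\hat\pi)$ with $R(Y_0,\hat\pi)>0$. The last inequality in (10) shows that $R(Y_j,\hat\pi)/R^\star(Y_j)^{\theta'}\to\infty$. ∎

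### B.4 Proof of Theorem 4

We first show that any misranking of two systems by the deficit forces a large risk ratio.

**Lemma 3.** *If $K$ is interior and $D(Y)<D(Z)$, then $C(\Omega)\ge R^\star(Y)/R^\star(Z)$.*

*Proof.* Put corridors of the same length before $Y$ and $Z$, so that both deficits are in the range of Lemma 1. This leaves the ratio unchanged. Let $E=\{\#a\ge h(p+q)/2\}\subseteq\mathcal A^h$ and $G=\Gamma(E;Y,Z)$. As $h\to\infty$, Lemma 2 gives $R(G,\hat\pi)\ge\gamma^h(1-o(1))R^\star(Y)$. Commanding some $a'\ne a$ in the gate gives $R^\star(G)\le\gamma^h(R^\star(Z)+o(1))$. ∎

**(a)** Assume $C(\Omega)<\infty$. We prove $K=K_\varepsilon$ in three steps.

*The plateau is interior.* Suppose some $\mu\in K$ has $\mu(b)=0$. Let $Y$ be a state at which $b$ fails and the other actions loop. Then $D(Y)=0$ and $R^\star(Y)>0$. Let $E=\{\#a\le n(1/m+p)/2\}\subseteq\mathcal A^n$. All deficits in $\Gamma(E;Y,O)$ vanish, so the mode is uniform inside the gate, and so are its executed actions. Comparing with commanding $a$ gives $C(\Omega)\ge u^n(E)/N_a^n(E)\to\infty$, a contradiction.

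Now put $\varphi(Y)=R^\star(Y)/D(Y)$ for systems with positive deficit. Corridors preserve $\varphi$, and for any two such systems they can arrange $\gamma D(Z)\le D(Y)<D(Z)$. Lemma 3 gives $C(\Omega)\ge\gamma\varphi(Y)/\varphi(Z)$. So $\varphi$ is bounded above and bounded away from zero.

*The plateau contains $K_\varepsilon$.* Otherwise $N_a\notin K$ for some $a$. As $K$ is compact and convex, there is $v\in\mathbb R^{\mathcal A}$ with $\langle N_a,v\rangle<0<\min_{\mu\in K}\langle\mu,v\rangle$. Let $E_n=\{\sigma:\sum_tv(\sigma_t)\ge0\}$. Hoeffding's inequality gives $N_a^n(E_n)\le e^{-cn}$ for some $c>0$.

Apply Lemma 1 with $1-\eta>e^{-c}$. Take $T$ with $0<D(T)\le\delta_0$, and put $G_n=\Gamma(E_n;T,O)$. At each gate state, choose $\mu\in K$ minimizing $\langle\mu,d\rangle$, and let $P$ be the resulting law of the word. The Azuma–Hoeffding inequality gives $P(E_n)\to1$. Moreover,

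$$D(G_n)\ge(1-\eta)^n\gamma^nP(E_n)D(T),\qquad R^\star(G_n)\le\gamma^ne^{-cn}.$$

Thus $\varphi(G_n)\to0$, a contradiction.

*The plateau is contained in $K_\varepsilon$.* Otherwise some $\mu\in K$ has $\mu(b)<q$. Let $E_n=\{\#b\ge n(\mu(b)+q)/2\}$. Take $T$ with positive deficit in the range of Lemma 1, and put $G_n=\Gamma(E_n;T,O)$. Then

$$0<D(G_n)\le\gamma^n\mu^n(E_n)D(T)=o(\gamma^n).$$

Under any controller, each executed action is $b$ with conditional probability at least $q$. So $R^\star(G_n)\ge\gamma^n(1-o(1))R^\star(T)$. Thus $\varphi(G_n)\to\infty$, a contradiction.

**(b)** By (a), we may assume $K=K_\varepsilon$. By (7), the value of $\varphi$ for a ledge leading to $O$ is $\Lambda$ times its value for a trap. It remains to scale these two systems so that their deficits almost agree.

For $t=\gamma^L$, let $F_tY$ be $Y$ preceded by one new state. From it, one action leads directly to $Y$, and the others lead to $Y$ through a corridor of length $L$. For $t=0$, let the others lead to $O$. Put $M_t=\gamma(q+(1-q)t)$. By (4) and Lemma 1, whenever $D(Y)\le\delta_0$,

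$$R^\star(F_tY)=M_tR^\star(Y),\qquad(1-\eta)M_tD(Y)\le D(F_tY)\le M_tD(Y).$$

The ratio $M_t/M_0$ exceeds $1$ and tends to $1$ as $L\to\infty$. We can therefore choose $t$ and $k$ so that $c=(M_t/M_0)^k$ is below $1/(1-\gamma)$ and arbitrarily close to it. Then choose $\eta$ with $c<(1-\eta)^k/(1-\gamma)$.

Put corridors of the same length $n$ before the ledge and the trap, so that both deficits are at most $\delta_0$. Apply $F_t$ to the first system $k$ times to obtain $Y$. Apply $F_0$ to the second $k$ times to obtain $Z$. Then

$$D(Y)\le\gamma^nM_t^k\,\omega(e_a)<\gamma^n(1-\eta)^kM_0^k\,\frac{\omega(e_a)}{1-\gamma}\le D(Z).$$

Lemma 3 and (7) give $C(\Omega)\ge c(1-\gamma p)$. Letting $c\to1/(1-\gamma)$ proves (b).

**(c)** For $\Omega_\varepsilon$, we have $\omega(\mu)=\sum_b(q-\mu(b))_+$. Let $a$ minimize $d\ge0$. For every $\mu$,

$$
\begin{aligned}
\langle\mu,d\rangle+\omega(\mu)&\ge d_a+\sum_{b\ne a}\big[\mu(b)(d_b-d_a)+(q-\mu(b))_+\big]\\
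&\ge d_a+q\sum_{b\ne a}\min\{d_b-d_a,1\}\\
&=p\,d_a+q\sum_{b\ne a}\min\{d_b,d_a+1\}.
\end{aligned}
$$

Hence $\Phi(d)\ge\sum_bN_a(b)\min\{d_b,1\}$.

Put $W=\min\{\gamma D,1\}$ on $\mathcal X_V$ and $W=1$ elsewhere. Then $W(xb)\le\min\{d(x,b),1\}$, so $\gamma\sum_bN_a(b)W(xb)\le W(x)$ for every greedy $a$. By comparison, every greedy policy satisfies

$$R(x,\pi)\le\gamma D(x).\tag{11}$$

To bound $D_0$, choose at each $x\in\mathcal X_V$ an action $a$ that is optimal in (4). It minimizes $R^\star(xa)$, and it is viable because $R^\star\le\gamma<1$ on $\mathcal X_V$. Let $k$ be the number of critical actions at $x$. Consider the safe policy that plays $N_a$, with the mass of the critical actions moved to $a$.

Its immediate cost is $qk\le1-p$, so its total cost $F\ge D_0$ is at most $(1-p)/(1-\gamma)$. Therefore $1+\gamma F\le\Lambda$, and

$$F(x)=qk\big(1+\gamma F(xa)\big)+\gamma\sum_{b\text{ viable}}N_a(b)F(xb)\le qk\Lambda+\gamma\sum_{b\text{ viable}}N_a(b)F(xb).$$

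On the other hand, $R^\star(x)=\gamma qk+\gamma\sum_{b\text{ viable}}N_a(b)R^\star(xb)$. Comparison gives $\gamma D_0\le\Lambda R^\star$. Together with (3) and (11), this proves the stated inequality. In particular $C(\Omega_\varepsilon)\le\Lambda$, and (b) gives equality. ∎
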